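# User-level Private Stochastic Convex Optimization with a Single Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bassily & Sun (2023): with $n$ users holding $m$ samples each, stochastic convex optimization under central user-level differential privacy can be solved with excess risk $\tilde O\big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}\big)$. The algorithm runs noisy gradient descent on a weighted mean of the users' gradients, and then performs one Laplace test to decide whether to release the result. A single comparison lemma yields both the privacy of the algorithm and the concentration of the gradients at its iterates. The proof needs no smoothness, subsampling, sparse vector technique, randomized filtering or localization.

## 1. Introduction

User-level differential privacy (DP) protects all the samples of a person at once. In stochastic convex optimization (SCO), an average of $m$ independent gradients lies within about $1/\sqrt m$ of its expectation. One therefore hopes to add noise at this scale rather than at the scale of the Lipschitz constant. There are two obstacles. Privacy must hold even for datasets whose gradients are not concentrated, and the points at which gradients are evaluated depend on the data.

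Levy et al. (2021) handled the second obstacle by uniform convergence, at the price of a factor $\sqrt d$. Bassily & Sun (2023) removed this factor for smooth losses, using the generalization property of DP. Ghazi et al. (2023a;b) gave methods based on stability under deletions, which are inefficient and lose powers of $1/\varepsilon$.

The closest work to ours, and the simplest proof of the optimal rate that we know, is that of Asi & Liu (2024). They cover nonsmooth losses with $\tilde O(1/\varepsilon)$ users. At every step they test concentration with the sparse vector technique and discard outliers at random, so their privacy proof must couple the surviving sets on neighboring inputs. The faster algorithms of Lowy et al. (2024) and Ghazi et al. (2026), and the heavy-tailed extension of Lowy (2026), also combine sparse vector tests with outlier removal. This leads us to ask: *how little machinery does the optimal rate require?*

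| Step | Bassily & Sun (2023) | Asi & Liu (2024) | This paper |
|---|---|---|---|
| Mean estimate | Random rotation, private range finding, clipping | Random filter, coupling of surviving sets | Deterministic weighted mean |
| Privacy | Subsampling, advanced composition | Sparse vector, advanced composition | Lemma 3.3, one Laplace variable |
| Adaptive concentration | Reduction from approximate to pure DP | Generalization property of DP | Lemma 3.3 again |
| Optimization | Smooth SGD, stability | Randomized smoothing, SGD, stability | Subgradient descent, stability |

*Table 1.* Ingredients of three proofs of the optimal rate in the central model.

**Our contributions:** We observe that nothing has to be tested while the optimizer runs. The iterates are never published, so it is enough to check once, at the end, that the trajectory stayed in a region of low sensitivity. The resulting proof is self-contained apart from McDiarmid's inequality. It recovers the central-model theorem of Bassily & Sun, and also its extension to nonsmooth losses and few users by Asi & Liu.

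The contribution is the proof. The rate is known, and our $(nm)^3$ gradient evaluations do not compete with the faster algorithms above. The separate local-model theorems of Bassily & Sun are not treated here.

## 2. Preliminaries

**Stochastic convex optimization.** Let $\Theta\subset\mathbb R^d$ be the Euclidean ball of radius $R$ about $0$, and let $\Pi$ be the projection onto it. Each loss $\ell(\cdot,z)$ is convex on $\Theta$, with a chosen subgradient satisfying $\|\nabla\ell(\theta,z)\|\le L$. All maps are assumed measurable. For a distribution $P$, let $F(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z)$, and let $\theta^*$ minimize $F$ on $\Theta$. The excess risk of $\theta$ is $F(\theta)-F(\theta^*)$.

**User-level privacy.** A dataset is $S=(Z_1,\dots,Z_n)$, where $Z_i=(Z_{i,1},\dots,Z_{i,m})$. Two datasets are *neighbors* if they differ in only one $Z_i$. We write $X\sim_{(\varepsilon,\delta)}Y$ if
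$$\Pr(X\in E)\le e^\varepsilon\Pr(Y\in E)+\delta$$
for every event $E$, and likewise with $X$ and $Y$ exchanged. An algorithm $\mathcal A$ is user-level $(\varepsilon,\delta)$-DP if $\mathcal A(S)\sim_{(\varepsilon,\delta)}\mathcal A(S')$ for all neighbors $S,S'$. In statements about utility, the $N=nm$ samples are i.i.d. from $P$.

**Gradients.** Put
$$g_i(\theta)=\frac1m\sum_{j=1}^m\nabla\ell(\theta,Z_{i,j}),\qquad \bar g=\frac1n\sum_{i=1}^n g_i,\qquad g(\theta)=\mathbb E_{z\sim P}\nabla\ell(\theta,z).$$

McDiarmid's inequality (1989) states that if a function $f$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\Pr(f>\mathbb Ef+t)\le e^{-2t^2/(mc^2)}$. For fixed $\theta$, the function $\|g_i(\theta)-g(\theta)\|$ has $c=2L/m$. Its second moment is at most $L^2/m$, so its mean is at most $L/\sqrt m$. Since $1+\sqrt{2\Lambda}\le2\sqrt\Lambda$ for $\Lambda\ge3$, we get
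$$\Pr\Big(\|g_i(\theta)-g(\theta)\|>2L\sqrt{\Lambda/m}\Big)\le e^{-\Lambda}\qquad(\Lambda\ge3).\tag{1}$$

**Trajectories.** Fix $T,\eta,\sigma$ and independent vectors $\xi_t\sim\mathcal N(0,\sigma^2I_d)$. For a vector field $u:\Theta\to\mathbb R^d$, define
$$\theta_1=0,\qquad\theta_{t+1}=\Pi\big(\theta_t-\eta(u(\theta_t)+\xi_t)\big).\tag{2}$$
We call $\boldsymbol\theta^u=(\theta_1,\dots,\theta_T)$ the *trajectory* of $u$. A sequence in $\Theta^T$ *leaves* a set $G\subseteq\Theta$ if at least one of its entries is outside $G$.

## 3. Our results and techniques

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log(8(nm)^4/\delta)$. If $n\ge24\Lambda/\varepsilon$, then Algorithm 1 is user-level $(\varepsilon,\delta)$-DP, and its output satisfies*
$$\mathbb E F(\mathcal A(S))-F(\theta^*)\le\frac{4RL}{\sqrt{nm}}+256\,\Lambda\,\frac{RL\sqrt d}{\varepsilon n\sqrt m}.$$

The next statement is Theorem 3.1 of Bassily & Sun (2023), without their assumptions on smoothness and on $\delta$.

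**Corollary 3.2.** *Let $\varepsilon,\delta\in(0,1)$, $n>\sqrt d/\varepsilon$ and $m<\max\{\sqrt d,\,n\varepsilon^2/\sqrt d\}$. Then some user-level $(\varepsilon,\delta)$-DP algorithm has expected excess risk*
$$\tilde O\Big(\frac{RL}{\sqrt{nm}}+\frac{RL\sqrt d}{\varepsilon n\sqrt m}\Big),$$
*where $\tilde O$ hides powers of $\log(nm/\delta)$.*

*Proof.* If $n\varepsilon\ge24\Lambda$, apply Theorem 3.1. Otherwise the hypotheses give $m<n\varepsilon<24\Lambda$. The constant output $0$ then suffices, because its excess risk is at most $RL\le(24\Lambda)^{3/2}RL/(\varepsilon n\sqrt m)$. □

**Logarithmic factors and optimality.** Bassily & Sun report a factor $\log n\log(1/\delta)$ on the privacy term. Their hypotheses include $\delta<d/(4n^{5/2}\sqrt m\,\varepsilon^2)<1/(4\sqrt{nm})$, which implies $\Lambda\le9\log(1/\delta)$. Theorem 3.1 therefore saves a factor $\log n$ wherever it applies in their range. The rest of their range has $\delta<e^{-n\varepsilon/216}$. For completeness, Appendix A recovers their explicit factor there as well.

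As in their paper, optimality up to logarithms rests on the lower bound of order $RL/\sqrt{nm}+RL\sqrt d/(\varepsilon n\sqrt m)$ due to Levy et al. (2021, Theorem 6). We do not reprove that bound, and no argument below uses it.

### 3.1. Our technique: comparing trajectories on a good set

The usual analysis of noisy gradient descent compares two vector fields that are close everywhere. Our fields will be close only on a set $G$. This is enough, provided that we treat all trajectories leaving $G$ alike.

**Lemma 3.3.** *Let $\varepsilon\in(0,1)$, $\Lambda\ge1$, $\Delta>0$ and $\sigma=4\Delta\sqrt{T\Lambda}/\varepsilon$. Suppose that $\|u(\theta)-u'(\theta)\|\le\Delta$ for all $\theta\in G$. Let $\varphi$ be a map on $\Theta^T$ that takes the same value on all sequences leaving $G$. Then*
$$\varphi(\boldsymbol\theta^u)\sim_{(\varepsilon/2,\;e^{-\Lambda})}\varphi(\boldsymbol\theta^{u'}).$$

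We use the lemma twice. For privacy, the two fields come from neighboring datasets and $\varphi$ is the release rule. For concentration, the second field replaces one user's gradient by its expectation, and $\varphi$ records whether that user is ever an outlier.

The idea that indistinguishability preserves gradient concentration is due to Bassily & Sun. The proof below combines the "identical until bad" argument from cryptography (Bellare & Rogaway, 2006) with the standard calculation for adaptive Gaussian noise (see, e.g., Bun & Steinke, 2016).

### 3.2. Proof of Lemma 3.3

Let $v$ equal $u'$ on $G$ and $u$ outside $G$. When driven by the same noise, $\boldsymbol\theta^v$ and $\boldsymbol\theta^{u'}$ agree up to and including the first iterate outside $G$. Either they are equal or both leave $G$, so $\varphi(\boldsymbol\theta^v)=\varphi(\boldsymbol\theta^{u'})$. It thus suffices to compare $\boldsymbol\theta^u$ with $\boldsymbol\theta^v$, and now $\|u-v\|\le\Delta$ *everywhere*.

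For either field, the trajectory is the same function of the sequence of noisy field values. Evaluate the log-likelihood ratio of these two sequences at the values $u(\theta_t)+\xi_t$ from the run of $u$. With $a_t=u(\theta_t)-v(\theta_t)$, it equals
$$M+\sum_{t=1}^T\frac{\|a_t\|^2}{2\sigma^2},\qquad\text{where } M=\sum_{t=1}^T\frac{\langle\xi_t,a_t\rangle}{\sigma^2}.$$
Put $s=\Delta\sqrt T/\sigma=\varepsilon/(4\sqrt\Lambda)$. Since $a_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, successive conditioning gives $\mathbb Ee^{\lambda M}\le e^{\lambda^2s^2/2}$ for all $\lambda$. Hence $\Pr(M>s\sqrt{2\Lambda})\le e^{-\Lambda}$. Outside this event, the log-likelihood ratio is at most $s\sqrt{2\Lambda}+s^2/2\le\varepsilon/2$. This proves one direction of indistinguishability, and exchanging $u$ and $v$ proves the other. □

## 4. A stable mean for user gradients

We weight each point by how many points lie near it. This is a variant of the estimator of Ashtiani & Liaw (2022). Similar counts serve as sampling probabilities in FriendlyCore (Tsfadia et al., 2022) and in Asi & Liu (2024).

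Fix $\tau>0$ and $n>6$. For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, define
$$C_i=\{j\in[n]:\|x_j-x_i\|\le2\tau\},\qquad w_i=\max\Big\{0,\frac{2|C_i|-n-1}{n-1}\Big\}\in[0,1],$$
$$W(x)=\sum_iw_i,\qquad\mu(x)=\frac1{W(x)}\sum_iw_ix_i.$$
Set $\mu(x)=0$ if $W(x)=0$.

**Lemma 4.1.**

*(a) If all the $x_i$ lie in a ball of radius $\tau$, then $W(x)=n$ and $\mu(x)=\frac1n\sum_ix_i$.*

*(b) If $x$ and $x'$ differ in only one entry, then $|W(x)-W(x')|\le3$. If in addition $W(x)\ge n/2$, then $\|\mu(x)-\mu(x')\|\le32\tau/n$.*

*Proof.* In (a), every weight equals $1$.

For (b), let $k$ be the index of the changed entry, and use primes for quantities computed from $x'$. For $i\ne k$, the count $|C_i|$ changes by at most one, so $|w_i-w_i'|\le2/(n-1)$. Thus $\sum_{i\ne k}|w_i-w_i'|\le2$ and $|W-W'|\le3$.

Now suppose $W\ge n/2$, so that $W'>0$. Take any two points of positive weight, each from either list. Their neighbor sets both have more than $(n+1)/2$ elements, so they share at least two indices. One of these is some $j\neq k$, and both points are within $2\tau$ of $x_j=x'_j$. They are therefore within $4\tau$ of each other. Since $\mu'$ is a convex combination of such points, every point of positive weight is within $4\tau$ of $\mu'$.

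Using $\sum_iw_i'(x_i'-\mu')=0$, we have
$$W(\mu-\mu')=\sum_{i\ne k}(w_i-w_i')(x_i-\mu')+w_k(x_k-\mu')-w_k'(x_k'-\mu').$$
Each nonzero term involves a point of positive weight in one of the lists. The right side thus has norm at most $(2+1+1)\cdot4\tau$. Dividing by $W\ge n/2$ finishes the proof. □

## 5. User-level DP-SCO with a single test

The last step of the algorithm is in the style of propose-test-release (Dwork & Lei, 2009), applied to the realized trajectory.

---

**Algorithm 1** Descend, then test

**Input:** Dataset $S$ and parameters $\varepsilon,\delta,L,R$.

1. Set $T=N^2$, $\ \tau=2L\sqrt{\Lambda/m}$, $\ \Delta=32\tau/n$, $\ \sigma=4\Delta\sqrt{T\Lambda}/\varepsilon$, $\ B=\sqrt{11L^2/N+d\sigma^2/T}$ and $\eta=R/(TB)$.
2. Write $u_S(\theta)=\mu(g_1(\theta),\dots,g_n(\theta))$ and $W_S(\theta)=W(g_1(\theta),\dots,g_n(\theta))$.
3. Compute the trajectory $(\theta_1,\dots,\theta_T)$ of $u_S$ by (2).
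4. Draw an independent Laplace variable $\zeta$ with density proportional to $e^{-\varepsilon|\zeta|/6}$.
5. **Return** $\frac1T\sum_t\theta_t$ if $\min_tW_S(\theta_t)+\zeta\ge3n/4$, and $0$ otherwise.

---

**Proof of Theorem 3.1:** Put $\gamma=e^{-\Lambda}=\delta/(8N^4)$. The hypothesis $n\ge24\Lambda/\varepsilon$ implies $n>48$, $\Lambda>3$ and
$$\Pr(|\zeta|>n/4)=e^{-n\varepsilon/24}\le\gamma.$$

*Privacy.* Denote the rule in step 5 by $\rho_S(\boldsymbol\theta,\zeta)$, so that $\mathcal A(S)=\rho_S(\boldsymbol\theta^{u_S},\zeta)$. Fix arbitrary neighbors $S,S'$ and let $G=\{\theta:W_S(\theta)\ge n/2\}$. By Lemma 4.1(b), $\|u_S-u_{S'}\|\le\Delta$ on $G$. For each fixed $\zeta\le n/4$, the map $\rho_S(\cdot,\zeta)$ is $0$ on every sequence leaving $G$. Applying Lemma 3.3 and integrating over $\zeta$ gives, for every event $E$,
$$\Pr(\mathcal A(S)\in E)\le e^{\varepsilon/2}\Pr\big(\rho_S(\boldsymbol\theta^{u_{S'}},\zeta)\in E\big)+2\gamma.$$

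On any fixed sequence, $\min_tW_S(\theta_t)$ and $\min_tW_{S'}(\theta_t)$ differ by at most $3$. A shift by at most $3$ changes the density of $\zeta$ by a factor of at most $e^{\varepsilon/2}$. Conditioning on the trajectory, we obtain
$$\Pr\big(\rho_S(\boldsymbol\theta^{u_{S'}},\zeta)\in E\big)\le e^{\varepsilon/2}\Pr(\mathcal A(S')\in E).$$
Since $2\gamma\le\delta$, the algorithm is $(\varepsilon,\delta)$-DP.

*Utility.* We compare the algorithm with ordinary noisy gradient descent. From now on, $(\theta_1,\dots,\theta_T)$ is the trajectory of the unweighted mean $\bar g$, and $\bar\theta=\frac1T\sum_t\theta_t$. We need two facts about this trajectory, which are proved below.

**Lemma 5.1.** *With probability at least $1-3nT\gamma$, we have $\|g_i(\theta_t)-g(\theta_t)\|\le\tau$ for all $i\in[n]$ and $t\in[T]$.*

**Lemma 5.2.** *$\mathbb EF(\bar\theta)-F(\theta^*)\le RB$.*

Run Algorithm 1 with the same Gaussian noise. On the event of Lemma 5.1, Lemma 4.1(a) gives $u_S(\theta_t)=\bar g(\theta_t)$ and $W_S(\theta_t)=n$ for all $t$. By induction the two trajectories coincide, and the algorithm returns $\bar\theta$ whenever $\zeta\ge-n/4$. Therefore
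$$\Pr(\mathcal A(S)\ne\bar\theta)\le3nT\gamma+\gamma\le4N^3\gamma\le\frac1{2N}.$$
Since $F$ varies by at most $2RL$ on $\Theta$,
$$\mathbb EF(\mathcal A(S))-F(\theta^*)\le RB+\frac{RL}N\le\frac{4RL}{\sqrt N}+\frac{R\sigma\sqrt d}{\sqrt T}.$$
Substituting $\sigma/\sqrt T=256L\Lambda/(\varepsilon n\sqrt m)$ proves the theorem. □

**Proof of Lemma 5.1:** Fix $i$, and define
$$G_i=\{\theta:\|g_i(\theta)-g(\theta)\|\le\tau\},\qquad h=\frac1n\Big(g+\sum_{j\ne i}g_j\Big).$$
The trajectory $\boldsymbol\theta^h$ is independent of $Z_i$. By (1) and a union bound, it leaves $G_i$ with probability at most $T\gamma$.

For each fixed dataset, $\|\bar g-h\|\le\tau/n\le\Delta$ on $G_i$. Apply Lemma 3.3 with $\varphi$ the indicator of leaving $G_i$, and then average over the dataset. This gives
$$\Pr(\boldsymbol\theta^{\bar g}\text{ leaves }G_i)\le e^{\varepsilon/2}T\gamma+\gamma\le3T\gamma.$$
A union bound over $i$ completes the proof. □

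**Proof of Lemma 5.2:** We use the nonsmooth stability argument of Bassily et al. (2020). Let $\hat F$ be the average loss over all $N$ samples, so that $\bar g$ is a subgradient of $\hat F$. Projection is nonexpansive, so
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\langle\bar g(\theta_t)+\xi_t,\theta_t-\theta^*\rangle+\eta^2\|\bar g(\theta_t)+\xi_t\|^2.$$
Take expectations and sum over $t$. By convexity and $\mathbb E\hat F(\theta^*)=F(\theta^*)$,
$$\mathbb E\hat F(\bar\theta)-F(\theta^*)\le\frac{R^2}{2\eta T}+\frac\eta2(L^2+d\sigma^2).\tag{3}$$

Next, replace a single sample $z$ by an independent copy, keep the same noise, and mark the new run with primes. Let $D_t=\|\theta_t-\theta_t'\|$ and $D=\max_{t\le T}D_t$. We have $\|\bar g-\bar g'\|\le2L/N$ everywhere, and convexity gives $\langle\bar g(\theta_t)-\bar g(\theta_t'),\theta_t-\theta_t'\rangle\ge0$. Hence
$$D_{t+1}^2\le\big\|\theta_t-\theta'_t-\eta\big(\bar g(\theta_t)-\bar g'(\theta'_t)\big)\big\|^2\le D_t^2+\frac{4\eta L}ND_t+4\eta^2L^2.$$
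Summing, with $D_1=0$ and $T=N^2$, gives $D^2\le4(\eta LN)D+4(\eta LN)^2$. Thus $D\le5\eta LN$.

The average $\bar\theta'$ is independent of $z$ and has the same law as $\bar\theta$. So
$$\mathbb EF(\bar\theta)=\mathbb E\ell(\bar\theta',z)\le\mathbb E\ell(\bar\theta,z)+5\eta L^2N.$$
Average this over the $N$ samples and combine it with (3):
$$\mathbb EF(\bar\theta)-F(\theta^*)\le\frac{R^2}{2\eta T}+\frac{\eta T}2\Big(\frac{L^2+d\sigma^2}T+\frac{10L^2}N\Big)\le\frac{R^2}{2\eta T}+\frac{\eta TB^2}2=RB.\qquad□$$

## A. The explicit logarithmic factor for exponentially small $\delta$

Neither Theorem 3.1 nor Corollary 3.2 depends on this appendix. Suppose that $m<n\varepsilon<216\log(1/\delta)$, the case left over in Section 3. To obtain the factor $\log n\log(1/\delta)$, it suffices to achieve excess risk $O(RL\log n\sqrt{d/m})$. We do so with pure DP, using the folklore device of mixing with a uniform output.

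Let $C$ be a large absolute constant. If $m\le Cd\log^2n$, return $0$. Otherwise $n\varepsilon>Cd\log^2n$. Choose an $(R/n)$-net $K\subset\Theta$ with $|K|\le(3n)^d$, and set $\delta_0=\varepsilon/(2n|K|)$. Since $m<n$ and $1/\varepsilon<n$, we have $\log(8N^4/\delta_0)=O(d\log n)$, which is at most $n\varepsilon/48$ when $C$ is large enough. Theorem 3.1 therefore applies with parameters $(\varepsilon/2,\delta_0)$ and gives excess risk $O(RL\sqrt{d/m})$.

Round the output to $K$, and with probability $1/n$ replace it by a uniform point of $K$. This adds at most $3RL/n\le3RL/\sqrt m$ to the risk. Every point of $K$ now has probability at least $1/(n|K|)=2\delta_0/\varepsilon$. Its probabilities $p,p'$ under neighboring datasets thus satisfy
$$p\le e^{\varepsilon/2}p'+\delta_0\le(e^{\varepsilon/2}+\varepsilon/2)\,p'\le e^\varepsilon p'.$$
The resulting algorithm is $(\varepsilon,0)$-DP and has the required risk. □
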